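# A 2-approximation algorithm for the minimum knapsack problem with forcing cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takazawa and Mizuno showed that a knapsack covering constraint can be added to the vertex cover problem without losing the approximation factor 2. We show that the same holds for the feedback vertex set problem. In the resulting minimum knapsack problem with forcing cycles (MKPFC), at least one item must be packed from every cycle of a given undirected multigraph. For nonnegative data, we give a deterministic 2-approximation algorithm for MKPFC, and a randomized 2-approximation algorithm for any fixed number of knapsack covering constraints. The factor 2 is best possible under the unique games conjecture. If arbitrarily many covering constraints with at most Δ non-zero coefficients each are added as well, the factor becomes max{2, Δ}.

**keywords:** Approximation algorithms, Minimum knapsack problem, Feedback vertex set, Iterative rounding, Covering integer program

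## 1 Introduction

By an α-approximation algorithm we mean a polynomial-time algorithm that returns a feasible solution of cost at most α·OPT, where OPT is the optimal value. A randomized one must always return a feasible solution, and on $n$ items it must meet the cost bound with probability at least $1-e^{-n}$. Building on Carnes and Shmoys [4], Takazawa and Mizuno [15] obtained a 2-approximation algorithm for the minimum knapsack problem with a forcing graph (MKPFG), in which the packed items must meet every edge of a graph.

This paper asks whether the factor 2 survives when the packed items must meet every *cycle*:

$$\text{MKPFC}\left|\begin{array}{lll}\min & \sum_{j\in V}c_jx_j\\ \text{s.t.} & \sum_{j\in V}a_jx_j\ge b,\\ & \sum_{j\in C}x_j\ge 1, & \text{for every cycle } C \text{ of } G,\\ & x_j\in\{0,1\}, & \forall j\in V=\{1,\dots,n\}.\end{array}\right.\tag{1}$$

All data are nonnegative rationals, and the problem is assumed to be feasible. Graphs are undirected and loopless, and two parallel edges form a cycle. A set meeting every cycle is called a feedback vertex set (FVS).

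Doubling each edge of a forcing graph shows that MKPFC contains MKPFG, and hence vertex cover. No constant factor below 2 is therefore possible under the unique games conjecture [11]; a recent preprint [14] derives this from P ≠ NP. MKPFC also contains the minimum cost FVS problem, which has 2-approximation algorithms [1, 3, 7]. Solving the FVS part and the knapsack part separately gives the factor $3+\varepsilon$. We know of no better published guarantee.

The method of [15] handles the forcing constraints first and then solves the knapsack with the residual costs. This works because the dual variable of an edge can pay for both of its ends, whatever is packed later. Cycles behave differently. Take a cycle of $q$ items with $a_j=c_j=1$, one isolated item with $a_j=q$ and $c_j=1$, and $b=q$. The first phase reduces all costs on the cycle to zero, and the second phase then packs the whole cycle. The cost is $q$, while OPT = 2.

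We use instead the strong density inequalities of Chudak et al. [7]. Chandrasekaran et al. [5] conjectured that, for a graph with a cycle, every extreme point of this relaxation has a coordinate of at least 1/2. Chandrasekaran, Chekuri and Kulkarni [6] recently proved this extreme point property and used an edge-set version of the relaxation for iterative rounding. Extreme points do not suffice here, because a side constraint moves the optimum into a face of higher dimension. For a similar reason, adding one budget to iterative rounding for network design raised the factor from 2 in [10] to 3 in [12].

In Section 2 we show that the property of [6] holds at every point of every one-dimensional face. This gives a deterministic 2-approximation algorithm for MKPFC.

The property fails on two-dimensional faces, so several knapsack constraints need a different idea. In Section 3 we describe the points at which iterative rounding stops, and we round them by independent sampling followed by a greedy scan. This gives a randomized 2-approximation algorithm for any fixed number of knapsack constraints. We state the result for covering integer programs, in terms of the row sparsities used in [15, 16].

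## 2 The Algorithm and Its Analysis

We write $c(S)=\sum_{j\in S}c_j$, and similarly for other vectors. Let $H$ be a graph and $F$ a nonempty set of its edges. Let $V(F)$ be the set of ends of $F$, and $d_F(j)$ the degree of $j$ in $F$. Define $r_F(j)=d_F(j)-1$ for $j\in V(F)$, and $r_F(j)=0$ otherwise. Following [6, 7], we use the polytope

$$P(H)=\{x\in[0,1]^{V(H)} \mid r_F\cdot x\ge |F|-|V(F)|+1 \text{ for all nonempty } F\subseteq E(H)\}.\tag{2}$$

The slack of the inequality for $F$ is

$$\sigma(F)=\sum_{j\in V(F)}(1-x_j)-\sum_{\{i,j\}\in F}(1-x_i-x_j)-1.\tag{3}$$

Throughout the paper we put $s_j=1-2x_j$. Then

$$2\sigma(F)=|V(F)|-2-r_F\cdot s.\tag{4}$$

We call $F$ *tight* if $\sigma(F)=0$. A single edge is always tight and has $r_F=0$. From (3) we also get

$$\sigma(F)-\sigma(F\setminus\{e\})\in\{x_i,1\}\quad\text{if } e=\{i,j\}\in F,\ d_F(j)=1,\ |F|\ge2.\tag{5}$$

Let $\dim(x)$ be the dimension of the smallest face of $P(H)$ containing $x$. The first lemma collects standard facts.

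**Lemma 2.1.**

*(a) Every $x\in P(H)$ has sum at least 1 on each cycle, and its restriction to a subgraph $H'$ lies in $P(H')$. The incidence vector of every FVS lies in $P(H)$.*

*(b) Consider a linear program over $P(H)$ with some variables fixed to zero and $k$ additional linear inequalities. In polynomial time we can find an optimal extreme point $x$ or detect infeasibility. Every extreme point $x$ satisfies $\dim(x)\le k$.*

*Proof.* (a) The first two claims are immediate from (2). Let $x$ be the incidence vector of an FVS. If all of $V(F)$ belongs to the FVS, then $\sigma(F)=|F|-1\ge0$. Otherwise $q\ge1$ vertices of $V(F)$ lie outside it. They span at most $q-1$ edges, so (3) is nonnegative.

(b) For $x$ in the unit cube, (3) is a submodular function of $F$. Minimizing it over the sets containing a given edge, for each edge in turn, separates over $P(H)$. Hence the ellipsoid method applies [9]. If $\dim(x)>k$, some nonzero direction parallel to the smallest face containing $x$ is orthogonal to the $k$ additional rows. We can move both ways along it, so $x$ is not extreme. □

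We call $x\in P(H)$ *low* if $x_j<1/2$ for all $j$. For a low point, consider two operations on $H$:

- Delete a vertex of degree at most one.
- Replace a vertex $j$ of degree two with $x_j=0$ by an edge joining its neighbors.

The two neighbors in the second operation are distinct, by Lemma 2.1(a). We call $H$ *reduced* if neither operation applies.

**Lemma 2.2.** *Let $x\in P(H)$ be low, and let $H'$ be obtained by these operations. Then the restriction $x'$ of $x$ lies in $P(H')$, we have $\dim(x')\le\dim(x)$, and every FVS of $H'$ is an FVS of $H$. Moreover, $P(H)$ is the unit cube when $H$ is a forest.*

*Proof.* By (5), an inequality whose edge set contains exactly one edge at $j$ is redundant. For the first operation this gives $P(H)=P(H')\times[0,1]$, which also proves the last claim. For the second operation, replacing the two edges at $j$ by the new edge does not change (3) when $x_j=0$. So the face $\{x_j=0\}$ of $P(H)$ is $P(H')\times\{0\}$. Both operations preserve the cycles. □

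Now let $x\in P(H)$ be low. Two sets *cross* if they intersect and neither contains the other. A family without crossing pairs is *laminar*. Fix an inclusionwise maximal laminar family $\mathcal L$ of tight sets. It contains all single edges. The next lemma is the usual uncrossing argument, as in [10].

**Lemma 2.3.** *For every tight $F$, the vector $r_F$ lies in the span of $\{r_A\mid A\in\mathcal L\}$.*

*Proof.* Let $F$ and $A$ be intersecting tight sets. By (3),

$$-\sigma(F\cup A)-\sigma(F\cap A)=\sum_{j\in (V(F)\cap V(A))\setminus V(F\cap A)}(1-x_j).$$

The left side is nonpositive and every term on the right is positive. Thus $F\cup A$ and $F\cap A$ are tight and the sum is empty. This gives $r_F+r_A=r_{F\cup A}+r_{F\cap A}$.

If the lemma fails, take a counterexample $F$ that crosses the fewest members of $\mathcal L$. By maximality it crosses some $A\in\mathcal L$. Then $F\cup A$ or $F\cap A$ is also a counterexample. By laminarity, a member of $\mathcal L$ crossing either of these sets also crosses $F$, while $A$ crosses neither. This contradicts the choice of $F$. □

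Suppose further that $H$ is reduced and nonempty, and let $W=\{j\mid x_j>0\}$. Let $\mathcal A$ consist of the members of $\mathcal L\cup\{E(H)\}$ with at least two edges. The *children* of $A\in\mathcal A$ are the maximal members of $\mathcal L$ properly contained in $A$. They partition $A$. Define

$$\nu_A=r_A-\sum_{A'\text{ child of }A}r_{A'},\qquad \mu_A=\sum_{j\in W}\nu_A(j)s_j.$$

For $j\in V(A)$, the entry $\nu_A(j)$ is one less than the number of children having an edge at $j$. All other entries are zero. In particular, $\nu_A$ is a nonnegative integer vector.

**Lemma 2.4.** *Let $x\in P(H)$ be low, and let $H$ be reduced and nonempty, with degrees $d(j)$. Then*

$$\dim(x)\ \ge\ 2+\sum_{j\notin W}(d(j)-2)+\frac12\sum_{A\in\mathcal A:\ \mu_A>1}\mu_A.\tag{6}$$

*Proof.* The vectors $\nu_A$ sum to $r_{E(H)}$, and $s_j=1$ outside $W$. Applying (4) to $E(H)$ gives

$$\sum_{A\in\mathcal A}\mu_A=r_{E(H)}\cdot s-\sum_{j\notin W}(d(j)-1)\le |W|-2-\sum_{j\notin W}(d(j)-2).\tag{7}$$

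By (4), $r_F\cdot s$ is an integer for every tight $F$. So for tight $A$, both $\nu_A\cdot s$ and $\mu_A$ are integers. Since $s>0$, we have $\mu_A=0$ only if $\nu_A$ vanishes on $W$.

Let $q$ be the number of tight $A\in\mathcal A$ with $\mu_A\ge1$. By Lemma 2.3, the vectors $\nu_A$ with $A$ tight span all tight rows. Hence these rows, restricted to $W$, have rank at most $q$. No upper bound $x_j\le1$ is tight, so $\dim(x)\ge|W|-q$. With (7), this yields

$$\dim(x)\ge 2+\sum_{j\notin W}(d(j)-2)+\Big(\sum_{A\in\mathcal A}\mu_A-q\Big).$$

Each set contributes a nonnegative amount to the last bracket. A tight set with $\mu_A>1$ has $\mu_A\ge2$ and contributes $\mu_A-1\ge\mu_A/2$. If $E(H)$ is not tight, it contributes all of $\mu_{E(H)}$. □

Lemmas 2.2 and 2.4 give the following.

**Corollary 2.1.** *If $H$ has a cycle, then every $x\in P(H)$ with $\dim(x)\le1$ has a coordinate of at least $1/2$.*

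The case $\dim(x)=0$ is the property proved in [6]. The bound on the dimension is sharp: for a triangle, $(1/3,1/3,1/3)$ lies on a face of dimension two.

For a set $S$ of packed items and a set $U$ of allowed items, define

$$\mathrm{LP}(S)\left|\begin{array}{ll}\min & \sum_{j\notin S}c_jx_j\\ \text{s.t.} & \sum_{j\notin S}a_jx_j\ge b-a(S),\\ & x\in P(G-S),\qquad x_j=0\ \ \forall j\notin S\cup U.\end{array}\right.\tag{8}$$

We denote its optimal value by $\mathrm{val}(S)$.

**Algorithm 1**

**Step 0:** If the empty set is feasible, output it. Otherwise run Steps 1–3 for each $g\in V$, starting from $S=\{g\}$ and $U=\{j\mid c_j\le c_g\}$, and output the cheapest recorded set.

**Step 1:** If $\mathrm{LP}(S)$ is infeasible, end this run. Otherwise compute an optimal extreme point $x$.

**Step 2:** If $x_j\ge1/2$ for some $j$, add one such $j$ to $S$ and return to Step 1.

**Step 3:** Record $S\cup\{j\mid x_j>0\}$.

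**Lemma 2.5.** *Every recorded set is feasible for (1), and Step 3 adds at most one item to $S$.*

*Proof.* In Step 3 the point $x$ is low, and $\dim(x)\le1$ by Lemma 2.1(b). So $G-S$ is a forest by Corollary 2.1. Then $P(G-S)$ is a cube, and $x$ has at most one positive coordinate. Rounding it up preserves the knapsack constraint. □

**Lemma 2.6.** *Step 2 keeps $\mathrm{LP}(S)$ feasible and does not increase $c(S)+2\,\mathrm{val}(S)$.*

*Proof.* Dropping the coordinate $j$ from $x$ gives a feasible point of $\mathrm{LP}(S\cup\{j\})$. Hence the optimal value falls by at least $c_jx_j\ge c_j/2$. □

**Theorem 2.1.** *Algorithm 1 is a deterministic 2-approximation algorithm for MKPFC (1).*

*Proof.* The algorithm solves $O(n^2)$ linear programs. Let $g$ be a most expensive item of an optimal solution. Then $\mathrm{LP}(\{g\})$ is feasible and $\mathrm{val}(\{g\})\le\mathrm{OPT}-c_g$. By Lemmas 2.5 and 2.6, this run records a feasible set of cost at most $c_g+2(\mathrm{OPT}-c_g)+c_g=2\,\mathrm{OPT}$. □

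The additional row may also be a budget. For two cost functions, the general method of [13] gives the factors $(4,4)$. Corollary 2.1 improves them to $(2,2)$.

**Corollary 2.2.** *Let $c,c'\ge0$, and suppose that some FVS has costs at most $B$ and $B'$, respectively. Then an FVS with costs at most $2B$ and $2B'$ can be found in polynomial time.*

*Proof.* Start with $S=\emptyset$ and a point $x\in P(G)$ within both budgets. While $G-S$ has a cycle, replace $x$ by an optimal extreme point of $\min\{c\cdot y\mid y\in P(G-S),\ c'\cdot y\le c'\cdot x\}$. Then move a vertex with $x_j\ge1/2$ into $S$ and drop its coordinate. Neither $c(S)+2c\cdot x$ nor $c'(S)+2c'\cdot x$ ever increases. □

## 3 Generalization to a Covering Integer Program with Forcing Cycles

We now consider feasible instances of

$$\text{CIPFC}\left|\begin{array}{lll}\min & \sum_{j\in V}c_jx_j\\ \text{s.t.} & \sum_{j\in V}a_{ij}x_j\ge b_i, & \forall i\in\{1,\dots,m\},\\ & \sum_{j\in C}x_j\ge1, & \text{for every cycle } C\text{ of }G,\\ & x_j\in\{0,1\}, & \forall j\in V,\end{array}\right.\tag{9}$$

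with nonnegative rational data. Row $i$ has $\Delta_i$ non-zero coefficients. We number the rows so that $\Delta_1\ge\dots\ge\Delta_m$, and put $\Delta_i=0$ for $i>m$.

Our goal is the factor $\max\{2,\Delta_{k+1}\}$ for each fixed $k$. Without cycles, the case $k=1$ is in [15], and the general case follows by combining that method with the approximation scheme of [8]. The difficulty lies in the cycles. The sparse rows are removed as in [15]; we give the argument in local ratio form [2].

**Lemma 3.1.** *A deterministic (randomized) 2-approximation algorithm for CIPFC with $k$ rows yields a deterministic (randomized) $\max\{2,\Delta_{k+1}\}$-approximation algorithm for CIPFC.*

*Proof.* Start with $S=\emptyset$ and $\bar c=c$. Suppose some row $i>k$ has $\beta=b_i-\sum_{j\in S}a_{ij}>0$. Put $w_j=\min\{a_{ij},\beta\}$ for $j\notin S$, and $w_j=0$ on $S$. Subtract from $\bar c$ the largest multiple of $w$ that keeps it nonnegative, and add to $S$ an item $j\notin S$ with $\bar c_j=0$. Repeat until $S$ satisfies all rows $i>k$.

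For an optimal solution $O$, each such $w$ satisfies $w(V)\le\Delta_{k+1}\beta\le\Delta_{k+1}w(O)$. Let $S'$ be a 2-approximate solution for the costs $\bar c$, the cycles and the first $k$ rows. Since $\bar c(S)=0$,

$$c(S\cup S')\le\Delta_{k+1}\,(c-\bar c)(O)+2\,\bar c(O)\le\max\{2,\Delta_{k+1}\}\,c(O).\qquad\square$$

From now on there are exactly $k$ rows. Iterative rounding may then stop at a low point with $\dim(x)\le k$ while many cycles remain. Lemma 2.4 shows that such a point has a special form.

**Lemma 3.2.** *Let $x\in P(H)$ be low with $\dim(x)\le k$, let $H$ be reduced, and let $W=\{j\mid x_j>0\}$. In polynomial time we can find $D\subseteq W$ with $s(D)\le3k$ such that $H^*=H[W\setminus D]$ has the following properties.*

*(i) Every edge $\{i,j\}$ of $H^*$ has $x_i+x_j\ge1/2$.*

*(ii) Every cycle of $H^*$ has three distinct vertices whose $x$-values sum to at least 1.*

*(iii) The union of $D$ and any FVS of $H^*$ is an FVS of $H$.*

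*Proof.* We may assume that $H$ is nonempty. To compute $\mathcal L$, start from the single edges, together with $E(H)$ if it is tight. Any further set that can be added is a union of at least two, but not all, children of some $A\in\mathcal A$. For each $A$, prescribe two children to include and one to exclude in all possible ways, and minimize the submodular function $\sigma$ over the resulting unions. This finds a new tight set if there is one. At most $|E(H)|$ sets are added.

Let $D$ consist of the vertices $j\in W$ that have a neighbor outside $W$, or have $\nu_A(j)>0$ for some $A$ with $\mu_A>1$. Vertices outside $W$ have degree at least three, so $d(j)\le3(d(j)-2)$ for them. By (6),

$$s(D)\le\sum_{j\notin W}d(j)+\sum_{A:\ \mu_A>1}\mu_A\le3k.$$

(i) Let the edge $e=\{i,j\}$ be a child of $A$. Both ends have degree at least two in $A$. If $A=E(H)$, this holds because $H$ is reduced. Otherwise $A$ is tight, and it follows from (5) and $x_i,x_j>0$. Thus $\nu_A(i),\nu_A(j)\ge1$. Since $i\notin D$, we get $s_i+s_j\le\mu_A\le1$, which is (i).

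(ii) Let $A$ be the smallest member of $\mathcal A$ containing the edges of the cycle. At two or more vertices, the cycle passes from one child of $A$ to another. If there were exactly two such vertices, two children $A'$ and $A''$ would share both of them. Then (3) would give

$$\sigma(A'\cup A'')=1-\sum_{j\in V(A')\cap V(A'')}(1-x_j)<0.$$

So there are at least three such vertices. They have $\nu_A(j)\ge1$ and lie outside $D$. Hence the $s$-values of any three of them sum to at most $\mu_A\le1$, which is (ii).

(iii) No edge of $H-D$ leaves $W$, and every cycle meets $W$ by Lemma 2.1(a). □

To round such a point we need some auxiliary functions on $[0,1/2)$. Put $\delta=0.00005$ and

$$\ell(t)=\begin{cases}0,&t\le0.155,\\ \max\{0.04,\ \tfrac83(t-0.19),\ 4t-0.88\},&t>0.155,\end{cases}$$

$$\lambda(t)=\min\{\ell(t),1\},\qquad\gamma(t)=\max\{0,\ 4t-1.28\},$$

$$\eta(t)=t^2-\tfrac12t\,\gamma(t)-\ell(t)(1-2t)(1-t).$$

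All decimals in this section are exact.

**Lemma 3.3.** *For $0\le t<1/2$ the following hold.*

*(a) $\ell(t)\ge4t-0.88$ and $\ell(t)+\lambda(t)/6\ge4t-0.84$. If $t\le1/4$, then $\ell(t)\ge4t-0.84$.*

*(b) If $t\ge0.05$, then $\eta(t)\ge\delta$. If $t\ge0.45$, then $\eta(t)\ge0.02$.*

*Proof.* (a) The bounds $\ell(t)\ge4t-0.88$ and $\ell(t)\ge\frac83(t-0.19)$ hold for all $t$. The second gives $\ell(t)-(4t-0.84)\ge\frac43(\frac14-t)$. For $t\le0.28$ we have $\lambda(t)=\ell(t)$ and $\frac76\ell(t)-(4t-0.84)\ge\frac89(0.28-t)$. For $t\ge0.28$ we have $\lambda(t)/6\ge0.04$.

(b) On $[0.05,0.155]$ we have $\eta(t)=t^2$. On $(0.155,0.205]$ we have $\eta(t)\ge0.155^2-0.04\cdot0.69\cdot0.845>0.0007$. On the remaining intervals, expansion gives:

| interval | $y$ | expansion | lower bound |
|---|---|---|---|
| $[0.205,0.28]$ | $t-0.25$ | $3\eta=0.0075-0.54y+(18.04-16y)y^2$ | $0.003$ |
| $[0.28,0.32]$ | $t-0.3$ | $\eta=0.0004+0.056y+(7.56-8y)y^2$ | $0.0002$ |
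| $[0.32,0.5)$ | $t-0.35$ | $\eta=0.0001-0.008y+(4.36-8y)y^2$ | $0.00009$ |

The factors of $y^2$ are at least 17, 7 and 3, respectively, and minimizing the resulting quadratics gives the last column. The third quadratic exceeds $0.02$ for $y\ge0.1$. □

Call a vertex $j$ *small* if $x_j\le0.05$, and *large* otherwise. Define a sampling probability $p_j$ and a target $\tau_j$ by

$$(p_j,\tau_j)=\begin{cases}(0,\ s_j/(1-x_j)),& j\text{ small},\\ (x_j+\delta,\ s_j),& j\text{ large}.\end{cases}$$

In both cases $\tau_j\le1-p_j$.

Given an ordering of the vertices, the *scan* is the following procedure. Draw a set $T$ containing each $j$ independently with probability $p_j$. Start with $Q=\emptyset$ and visit the vertices in order. A vertex $j$ is *blocked* if $Q\cup\{j\}$ contains a cycle when $j$ is visited, and *free* otherwise. A free vertex outside $T$ is added to $Q$.

The final set $Q$ induces a forest, and we shall pack its complement. The sample $T$ takes care of the large items' share of the knapsack rows. The next lemma, which is the main step, shows that $Q$ is valuable enough even though it must avoid $T$. Its weights are modifications of the degree weights of [1, 3].

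**Lemma 3.4.** *Let $x\in P(H)$ be low, and suppose that $H$ has properties (i) and (ii) of Lemma 3.2. For every $\tilde c\ge0$, we can compute in polynomial time an ordering whose scan satisfies $\mathbb E[\tilde c(Q)]\ge\tilde c\cdot\tau$.*

*Proof.* It suffices to construct, for nonempty $H$, a nonzero $w\ge0$ such that

$$\mathbb E[w(Q)]\ge w\cdot\tau\quad\text{for every ordering.}\tag{10}$$

Indeed, write $\tilde c=\theta w+c'$ with $\theta\ge0$, $c'\ge0$ and $c'_j=0$ for some $j$. The hypotheses pass to $H-j$. Order $H-j$ recursively for $c'$, and put $j$ last. This does not affect the scan of $H-j$, so the inequalities for $w$ and $c'$ add up to the claim.

A vertex of degree at most one is always free, so its unit vector satisfies (10). Assume that there is no such vertex. By (ii), $H$ is simple, so it has a 2-connected block $H_0$ containing at most one cut vertex of $H$. Let $v_0$ be that cut vertex, or any vertex of $H_0$ if there is none. Every cycle through a vertex of $H_0-v_0$ lies in $H_0$.

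Below, sums over vertices and edges are taken in $H_0$, and $d_j$ is the degree in $H_0$. We abbreviate $\ell_j=\ell(x_j)$, and likewise $\lambda_j$ and $\gamma_j$. Put

$$w_j=d_j-2+2\ell_j+\frac{2-\gamma_j}{1-p_j}$$

on $H_0$, and $w_j=0$ elsewhere. We prove (10) in the form

$$w\cdot\tau\ \le\ \sum_j(2-\gamma_j)-2\ \le\ \mathbb E[w(Q)].\tag{11}$$

*The first inequality of (11).* Applying (4) to $E(H_0)$ gives

$$\sum_j(d_j-2)s_j\le\sum_j2x_j-2.\tag{12}$$

Let $X$ be the set of small vertices with $d_j\ge3$, and $N$ the set of their neighbors in $H_0$. By (i), $x_j\ge0.45$ on $N$. Applying (4) to the edges at $X$, if there are any, gives $\sum_{j\in X}((d_j-1)s_j-1)\le|N|$. Each term is at least $0.8(d_j-2)$, because $s_j\ge0.9$ and $d_j\ge3$. Also, $\tau_j-s_j$ equals $x_j\tau_j\le0.05$ for small $j$ and is zero for large $j$. Therefore

$$\sum_j(d_j-2)(\tau_j-s_j)\le|N|/16.\tag{13}$$

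Define

$$\varepsilon_j=(2-\gamma_j)\Big(1-\frac{\tau_j}{1-p_j}\Big)-2x_j-2\ell_j\tau_j.$$

By (12) and (13), it suffices to show that $\sum_j\varepsilon_j\ge|N|/16$. For small $j$ we have $\varepsilon_j=2x_j^2/(1-x_j)\ge0$. For large $j$, the bound $s_j\le1-p_j$ gives $s_j/(1-p_j)\le(s_j+\delta)/(1-x_j)$, and hence

$$\varepsilon_j\ge\frac{2(\eta(x_j)-\delta)}{1-x_j}.$$

By Lemma 3.3(b), this is nonnegative, and on $N$ it is at least $2(0.02-\delta)/0.55>1/16$.

*The second inequality of (11).* Let $Q_0=Q\cap V(H_0)$, and let $B$ be the set of blocked vertices of $H_0$, including those in $T$. Put

$$\Psi=\sum_{j\in Q_0}(d_j-2+2\ell_j)-\sum_{j\in B}(2-\gamma_j).$$

Whether $j$ is free depends only on earlier vertices, so $\Pr[j\in B]=1-\Pr[j\in Q]/(1-p_j)$. Thus $\mathbb E[\Psi]=\mathbb E[w(Q)]-\sum_j(2-\gamma_j)$, and we must show that $\mathbb E[\Psi]\ge-2$.

For an edge $e=\{i,j\}$ with $i$ before $j$, define

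$$Y_e=\begin{cases}\lambda_i\,p_j/(1-p_j),& i\in Q,\ j\text{ free},\ j\notin T,\\ -\lambda_i,& i\in Q,\ j\text{ free},\ j\in T,\\ 0,&\text{otherwise.}\end{cases}$$

By the same independence, $\mathbb E[Y_e]=0$. We show that $\Psi+\sum_eY_e\ge-2$ for every outcome.

For each $v\in B\setminus\{v_0\}$, choose a cycle that blocks $v$, and *mark* its two edges at $v$. The rest of this cycle lies in one component of the forest $H_0[Q_0]$. Assign $v$ to that component. For a component $K$, use the following notation:

- $B_K$ is the set of vertices assigned to $K$.
- $e_K$ is the number of unmarked edges of $H_0$ leaving $K$.
- $Y_K^+$ is the sum of $Y_e$ over the edges inside $K$.
- $Y_K^-$ is the sum of $-Y_e$ over the edges leaving $K$.

Only unmarked edges contribute to $Y_K^-$, and each contributes at most $\min\{1,\ell(K)\}$. Since $K$ is an induced tree,

$$0\le\sum_{j\in K}(d_j-2)=e_K+2|B_K|-2.\tag{14}$$

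Put

$$\Phi_K=e_K-2+2\ell(K)+\gamma(B_K)+Y_K^+-Y_K^-.$$

By (14), $\Psi+\sum_eY_e$ equals $\sum_K\Phi_K$ if $v_0\notin B$, and equals $\sum_K\Phi_K-(2-\gamma_{v_0})$ if $v_0\in B$.

We claim that

$$\ell(K)+\gamma_v+\tfrac12Y_K^+\ge1\qquad\text{for every }v\in B_K.\tag{15}$$

Apply (ii) to the cycle chosen for $v$. If all three vertices lie in $K$, then $\ell(K)\ge4-3\cdot0.88>1$. Otherwise there are distinct $i,j\in K$ with $x_i+x_j+x_v\ge1$. The linear lower bounds on $\ell$ and $\gamma$ give

$$\ell_i+\ell_j+\gamma_v\ge(4x_i-0.88)+(4x_j-0.88)+(4x_v-1.28)\ge0.96.$$

The missing $0.04$ is found as follows.

- Suppose that $i$ and $j$ are not adjacent. If $x_i,x_j\ge0.345$, then $\ell_i+\ell_j\ge1$. Otherwise, say $x_i<0.345$. The vertex $i$ has a neighbor $z\ne j$ in $K$. By (i), $x_z>0.155$, so $\ell_z\ge0.04$.
- Suppose that $i$ and $j$ are adjacent, with $i$ before $j$. If $x_j\le1/4$, then $\ell_j\ge4x_j-0.84$ by Lemma 3.3(a). Otherwise $p_j/(1-p_j)\ge1/3$, and the same lemma gives $\ell_i+\frac12Y_K^+\ge\ell_i+\lambda_i/6\ge4x_i-0.84$.

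This proves (15). By (14), $B_K$ is nonempty whenever $e_K\le1$. We distinguish four cases.

1. If $e_K\ge2$, then $Y_K^-\le(e_K-2)+2\ell(K)$, so $\Phi_K\ge0$.
2. If $e_K=1$, then $Y_K^-\le\ell(K)$, and (15) gives $\Phi_K\ge0$.
3. If $e_K=0$ and $|B_K|\ge2$, then $Y_K^-=0$. Adding (15) for two vertices of $B_K$ gives $\Phi_K\ge0$.
4. If $e_K=0$ and $B_K=\{v\}$, then $v$ is the only neighbor of $K$ in $H_0$. By 2-connectivity, $V(H_0)=K\cup\{v\}$. So $K$ is the only component, $v_0\in K$ is not blocked, and $\Phi_K\ge-2$.

In all cases $\Psi+\sum_eY_e\ge-2$. □

We can now state the algorithm. Let $\mathrm{LP}(S)$ be (8) with all $k$ rows, and put $h=6000k$. The enumeration of expensive items in Step 0 follows [8].

**Algorithm 2**

**Step 0:** Record every feasible set of at most $h$ items. For each set $S_0$ of exactly $h$ items, put $\hat c=\min_{j\in S_0}c_j$ and $U=\{j\mid c_j\le\hat c\}$, and run Steps 1–4. Output the cheapest recorded set.

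**Step 1:** Starting from $S=S_0$, apply Steps 1 and 2 of Algorithm 1 until the optimal extreme point $x$ is low. If $\mathrm{LP}(S_0)$ is infeasible, end this run.

**Step 2:** Reduce $G-S$, and compute $D$ and $H^*$ by Lemma 3.2. Order $H^*$ by Lemma 3.4, using $\tilde c_j=c_j$ for large $j$ and $\tilde c_j=(1-x_j)c_j$ for small $j$. Perform Steps 3 and 4 independently $4n^2$ times.

**Step 3:** Scan $H^*$, and put $S'=S\cup D\cup(V(H^*)\setminus Q)$.

**Step 4:** Compute an optimal extreme point $y$ of

$$\min\Big\{c\cdot y\ \Big|\ y\in[0,1]^{U\setminus S'},\ \sum_{j\in U\setminus S'}a_{ij}y_j\ge b_i-\sum_{j\in S'}a_{ij}\ \ (i=1,\dots,k)\Big\},$$

and record $S'\cup\{j\mid y_j>0\}$.

**Lemma 3.5.** *The linear program in Step 4 is always feasible, and the recorded set is feasible for (9). Its expected cost is at most $c(S)+2\,\mathrm{val}(S)+2504k\hat c$.*

*Proof.* By Lemmas 2.2 and 3.2(iii), $S'$ is an FVS of $G$. We construct a fractional completion of $S'$. Let $J$ be the set of large vertices of $H^*$, so that $T\subseteq J\cap S'$. On $V\setminus S$, put $z_j=1$ for $j\in S'$, $z_j=0$ for $j\in J\setminus S'$, and $z_j=x_j$ otherwise.

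The cost of $z$ on $D$ is $\sum_{j\in D}c_j(2x_j+s_j)\le2\sum_{j\in D}c_jx_j+3k\hat c$. Its cost on $V(H^*)$ is $c(V(H^*))-\tilde c(Q)$. Since $\tilde c_j\tau_j=c_js_j$, Lemma 3.4 bounds the expectation of the latter by $2\sum_{j\in V(H^*)}c_jx_j$. Hence

$$\mathbb E[c\cdot z]\le2\,\mathrm{val}(S)+3k\hat c.\tag{16}$$

Outside $J$ we have $z\ge x$. It remains to raise $z$ on $J$ so that $\sum_{j\in J}a_{ij}z_j\ge\sum_{j\in J}a_{ij}x_j$ for every row $i$. First raise all items of cost zero to 1. If $\hat c=0$, this suffices, so assume that $\hat c>0$.

Fix a row $i$, and list the other items of $J$ in nonincreasing order of $a_{ij}/c_j$. Let $\chi$ be the incidence vector of $T$. Let $M_i\ge0$ be the maximum of $\sum_jc_j(x_j-\chi_j)$ over all prefixes of the list, including the empty one. Starting from $\chi$, raise the coordinates towards 1 in the listed order, until the added cost is $M_i$ or all of them equal 1. Call the result $z^i$.

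On every prefix, $z^i$ costs at least as much as $x$: either it equals 1 throughout the prefix, or the prefix has received the whole amount $M_i$. The ratios $a_{ij}/c_j$ are nonnegative and nonincreasing, so summation by parts gives $\sum_ja_{ij}z^i_j\ge\sum_ja_{ij}x_j$ over the list. Replace $z$ on the list by the coordinatewise maximum of $z,z^1,\dots,z^k$. This adds at most $\sum_iM_i$ to the cost, and the restriction of $z$ to $U\setminus S'$ is now feasible in Step 4.

The variables $\xi_j=c_j(x_j-\chi_j)$ are independent, have mean $-\delta c_j$, and range over intervals of length $c_j\le\hat c$. For $\theta=8\delta/\hat c$, Hoeffding's lemma gives

$$\mathbb E[e^{\theta\xi_j}]\le\exp(-\theta\delta c_j+\theta^2c_j^2/8)\le1.$$

The maximal inequality for nonnegative supermartingales then gives $\Pr[M_i\ge t]\le e^{-\theta t}$. So $\mathbb E[M_i]\le1/\theta=2500\hat c$.

Finally, $y$ has at most $k$ fractional coordinates, and rounding them up costs at most $k\hat c$. Adding these amounts to (16) proves the lemma. □

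**Lemma 3.6.** *Algorithm 2 runs in time $n^{O(k)}$ times a polynomial in the input size. With probability at least $1-e^{-n}$, its output costs at most $2\,\mathrm{OPT}$.*

*Proof.* There are $n^{O(k)}$ choices in Step 0, and each run takes polynomial time. An optimal solution with at most $h$ items is recorded in Step 0. Otherwise let $S_0$ consist of the $h$ most expensive items of an optimal solution. Then $\mathrm{LP}(S_0)$ is feasible, and

$$\mathrm{val}(S_0)\le\mathrm{OPT}-c(S_0),\qquad 2504k\hat c\le c(S_0)/2,\qquad c(S_0)\ge\mathrm{OPT}/n.$$

Lemma 2.6 holds for $k$ rows with the same proof. Together with Lemma 3.5, it bounds the expected cost of each trial by

$$c(S_0)+2(\mathrm{OPT}-c(S_0))+\frac{c(S_0)}2\le\Big(2-\frac1{2n}\Big)\mathrm{OPT}.$$

By Markov's inequality, a trial exceeds $2\,\mathrm{OPT}$ with probability at most $1-1/(4n)$. All $4n^2$ trials do so with probability at most $e^{-n}$. □

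Combining Lemma 3.1 with Theorem 2.1 and with Lemmas 3.5 and 3.6 gives our second theorem.

**Theorem 3.1.** *CIPFC (9) has a deterministic $\max\{2,\Delta_2\}$-approximation algorithm. For every fixed $k$, it has a randomized $\max\{2,\Delta_{k+1}\}$-approximation algorithm.*

## 4 Conclusion

The factor 2 for the feedback vertex set problem is preserved when any fixed number of knapsack covering constraints is added. For one constraint the algorithm is deterministic, and it extends the guarantees of [15] and of [1, 3] simultaneously. For two or more constraints our algorithm is randomized, and the constant in its exponent is far too large for practical use. We leave open whether it can be derandomized, and whether a guarantee close to that of Corollary 2.2 holds for three or more cost functions.

## References

[1] V. Bafna, P. Berman and T. Fujito: A 2-approximation algorithm for the undirected feedback vertex set problem, *SIAM Journal on Discrete Mathematics*, **12** (1999), 289–297.

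[2] R. Bar-Yehuda and S. Even: A local-ratio theorem for approximating the weighted vertex cover problem, *Annals of Discrete Mathematics*, **25** (1985), 27–45.

[3] A. Becker and D. Geiger: Optimization of Pearl's method of conditioning and greedy-like approximation algorithms for the vertex feedback set problem, *Artificial Intelligence*, **83** (1996), 167–188.

[4] T. Carnes and D. Shmoys: Primal-dual schema for capacitated covering problems, *Mathematical Programming*, **153** (2015), 289–308.

[5] K. Chandrasekaran, C. Chekuri, S. Fiorini, S. Kulkarni and S. Weltge: Polyhedral aspects of feedback vertex set and pseudoforest deletion set, arXiv:2303.12850.

[6] K. Chandrasekaran, C. Chekuri and S. Kulkarni: An iterative rounding 2-approximation for Feedback Vertex Set via AI-assisted proof of an extreme point property, arXiv:2609.04414 (2026).

[7] F. A. Chudak, M. X. Goemans, D. S. Hochbaum and D. P. Williamson: A primal-dual interpretation of two 2-approximation algorithms for the feedback vertex set problem in undirected graphs, *Operations Research Letters*, **22** (1998), 111–118.

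[8] A. M. Frieze and M. R. B. Clarke: Approximation algorithms for the m-dimensional 0-1 knapsack problem: worst-case and probabilistic analyses, *European Journal of Operational Research*, **15** (1984), 100–109.

[9] M. Grötschel, L. Lovász and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).

[10] K. Jain: A factor 2 approximation algorithm for the generalized Steiner network problem, *Combinatorica*, **21** (2001), 39–60.

[11] S. Khot and O. Regev: Vertex cover might be hard to approximate to within 2−ε, *Journal of Computer and System Sciences*, **74** (2008), 335–349.

[12] P. Krysta: Bicriteria network design via iterative rounding, *Proceedings of COCOON 2005* (Springer, 2005).

[13] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz and H. B. Hunt III: Bicriteria network design problems, *Journal of Algorithms*, **28** (1998), 142–171.

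[14] OpenAI: The factor-two hardness threshold for vertex cover, preprint, github.com/openai/math (2026).

[15] Y. Takazawa and S. Mizuno: A 2-approximation algorithm for the minimum knapsack problem with a forcing graph, Working Paper 2016-1, Department of Industrial Engineering and Economics, Tokyo Institute of Technology (2016).

[16] Y. Takazawa, S. Mizuno and T. Kitahara: An improved approximation algorithm for the covering 0-1 integer program, *Optimization Online* (2017).
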